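# When Does Input Estimation Recover the Teacher? Sharp Limits of Unsupervised Imitation Learning

Claude

*Autonomous unpublished manuscript*

A policy can be learned from unsupervised demonstrations by estimating the inputs of each demonstration and regressing the estimates on the outputs. We ask whether any input estimator makes this procedure converge to the policy that the true inputs would give. For polynomial policies and bounded noise, such an estimator exists if and only if each demonstration has at least as many steps as the policy has features, apart from one scalar exception. For unrestricted policies, none exists at any horizon. Under Gaussian noise we determine the bias that remains. Among estimators with bounded mean squared error that read $w$ steps on either side of their target, the smallest worst-case bias in state dimension $n$ is $\exp(-\Theta(w^{2/(n+2)}\log w))$. Our lower bounds cover nonlinear, adaptive and non-causal estimators.

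## 1 Introduction

Curi et al. [2018] learn a controller from output sequences of a known system in two steps. They run an input estimator on each demonstration, and then apply behaviour cloning to the pooled estimates. With the unbiased minimum-variance estimator (UMV-IE) of Gillijns and De Moor [2007], their controllers mostly fail. They attribute this to variance and design an estimator, AdaL-IE, with a smaller error.

Variance disappears as demonstrations accumulate, but a second error does not. The measurement $y_t$ is both the regressor and an ingredient of the target, so its noise enters both sides of the regression. An estimator can therefore be unbiased for the inputs and still produce the wrong policy.

In this paper, we ask whether a better input estimator can remove this error. The estimator may be any function of the demonstration, and it may know the system and the noise distribution. It does not know the teacher.

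### Related Work

**Input Estimation:** The guarantees for UMV-IE and AdaL-IE concern the error of individual estimates. They do not address the limit of the learned policy.

**Imitation Learning:** Torabi et al. [2018] and Baker et al. [2022] use the same two steps with a learned inverse dynamics model. Morin et al. [2026] show consistency when this model is the conditional law of the action under the teacher being imitated, which is learned from that teacher's actions. Sakib and Hafiz [2026] find experimentally that per-step label accuracy predicts policy quality poorly. Swamy et al. [2022] and Bo and Ghassami [2026] study confounding and measurement error when actions are recorded. We know of no earlier bound on the limiting policy that holds for all input estimators.

**Measurement Error:** Our estimator for polynomial policies adapts corrected estimating equations [Nakamura, 1990, Cheng and Schneeweiss, 1998] and moment-adjusted imputation [Thomas et al., 2011]. The new part of that result is the converse. Bias that persists at a fixed horizon also occurs in panel data [Neyman and Scott, 1948, Dhaene and Weidner, 2023]. Under Gaussian noise, the required correction is given by Tweedie's formula [Efron, 2011]. Its minimax squared error decays polynomially in the sample size [Polyanskiy and Wu, 2021, Liu, 2026]. Cloning depends instead on the bias under a variance constraint, a type of trade-off studied for other problems by Derumigny and Schmidt-Hieber [2023].

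**Our Contribution:** We find the exact horizon at which consistent cloning of polynomial policies becomes possible (Proposition 1), and show that no horizon suffices for unrestricted policies (Corollary 2). We then determine the remaining bias up to constants in the exponent (Proposition 3). All upper bounds come from explicit estimators.

## 2 Background, Assumptions, and Problem Statement

**Notation:** We write $v[j]$ for an entry of $v$, $y_{s:t}$ for a sequence, and $\mathbb B$ for the unit ball of $\mathbb R^n$. The time $\tau$ is uniform on $\{1,\dots,T\}$ and independent of everything else. Positive constants $c,C$ may change from line to line.

**Linear Dynamical Systems.** We use the system $(A,I,I)$ for which AdaL-IE is derived:

$$x_{t+1}=Ax_t+u_t+\epsilon_t,\qquad y_t=x_t+\nu_t,\qquad u_t=f(t,y_t)\in\mathbb R^n.\tag{1}$$

It starts from $x_0=y_0=\nu_0=0$. A demonstration is $Y=y_{1:T+1}$. An *input estimator* is a measurable map $\Psi:Y\mapsto\hat u_{1:T}$. It has *window* $w$ if each $\hat u_t$ depends only on the $y_s$ with $|s-t|\le w$. Every estimator has window $T$.

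**Problem Statement:** Given $N$ independent demonstrations, let $\hat\Pi_N$ be the policy fitted to the estimated inputs, and $\Pi_N^*$ the policy fitted to the true inputs. We call $\Psi$ *consistent* if $\hat\Pi_N-\Pi_N^*\to0$ almost surely as $N\to\infty$, for every teacher $f$.

### Assumptions

**Assumption 1.** Teachers satisfy $\|f(t,y)-f(t',y')\|\le L(|t-t'|+\|y-y'\|)$ for a fixed $L>0$.

**Assumption 2.** The matrix $A\ne0$ is known. The sequences $(\epsilon_t)_{t\ge0}$ and $(\nu_t)_{t\ge1}$ are independent, and each is i.i.d. with zero mean and known law. Their covariances are $Q$ and $R$. In the *bounded case*, both are bounded and $\nu_t$ has a bounded density. In the *Gaussian case*, both are Gaussian and $Q,R\succ0$.

**Remark.** Assumption 1 is that of Curi et al. [2018]. They do not assume a known noise law. Our estimators use this knowledge, and our lower bounds hold in spite of it.

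## 3 Unsupervised Imitation Learning with Unbiased Targets

**Algorithm 1** [Curi et al., 2018]

| Line | Step |
|---|---|
| 1 | For each demonstration $i\le N$, compute $\hat u^i_{1:T}=\Psi(Y^i)$. |
| 2 | Fit $\hat\Pi_N$ by least squares to all pairs $(y_t^i,\hat u_t^i)$. |

For system (1), UMV-IE is

$$\bar u_t=y_{t+1}-Ay_t=u_t+e_{t+1},\qquad e_{t+1}=\epsilon_t+\nu_{t+1}-A\nu_t.\tag{2}$$

For a polynomial $\varphi$, let $\mathcal K\varphi$ be the vector of polynomials satisfying $\mathbb E\,\mathcal K\varphi(x+\nu)=\mathbb E[\nu\varphi(x+\nu)]$ for all $x$. It exists and is unique because averaging over $\nu$ preserves the leading terms of a polynomial. Taylor expansion shows that $\mathcal K$ is a differential operator with constant coefficients:

$$\mathcal K=R\nabla+\tfrac12\mathbb E[\nu(\nu^\top\nabla)^2]+\text{derivatives of order at least three}.$$

Since $\nu_t$ is independent of $x_t$,

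$$\mathbb E[(\hat u_t-u_t)\varphi(y_t)]=\mathbb E\big[(\hat u_t-\bar u_t)\varphi(y_t)-A\,\mathcal K\varphi(y_t)\big].\tag{3}$$

In the Gaussian case $\mathcal K=R\nabla$, and (3) also holds for smooth, compactly supported $\varphi$.

In particular, an affine policy fitted to UMV-IE targets has limiting gain error $-AR\,\mathrm{Cov}(y_\tau)^{-1}$. For example, take $n=1$, $A=2$, $Q=R$ and $f(y)=-2y$. The teacher places the closed-loop pole at $0$, and the limiting clone places it at $-T/(3T-2)$.

## 4 Input Estimators for Polynomial Policies

Let each coordinate of the policy be a polynomial of degree at most $k\ge1$. Let $\phi(y)\in\mathbb R^p$ list the $p=\binom{n+k}{k}$ monomials, and let $\mathcal K\phi$ be the $n\times p$ matrix of their images. We identify a policy with its coefficient matrix.

### 4.1 Estimator architecture

We choose the smallest correction of UMV-IE that cancels the right side of (3) within each demonstration:

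$$\hat u_t=\bar u_t+A\Big(\sum_{s=1}^T\mathcal K\phi(y_s)\Big)\Big(\sum_{s=1}^T\phi(y_s)\phi(y_s)^\top\Big)^{+}\phi(y_t).\tag{4}$$

Here $+$ denotes the pseudo-inverse. For affine policies and $T>n$, the correction is $AR\hat C^{-1}(y_t-\bar y)$, where $\bar y$ and $\hat C$ are the empirical mean and covariance of $y_{1:T}$. This amounts to shrinking $y_t$ in (2) in the manner of Efron and Morris [1972].

### 4.2 The horizon threshold

**Proposition 1.** *In the bounded case, a consistent input estimator exists if and only if*

$$T\ge p,\qquad\text{or}\qquad (n,k,T)=(1,2,2)\ \text{ and }\ \mathbb E\nu^3=0.\tag{5}$$

*If (5) holds, estimator (4) is consistent and $\|\hat\Pi_N-\Pi_N^*\|=O_P(N^{-1/2})$. Otherwise there is $c>0$ such that, for every input estimator, some time-invariant teacher gives $\limsup_N\|\hat\Pi_N-\Pi_N^*\|\ge c$ almost surely.*

**Corollary 2.** *In the bounded case, for every $T$ there is $c>0$ with the following property. For every estimator with integrable targets, some time-invariant teacher satisfies*

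$$\mathbb E\,\big\|\mathbb E[\hat u_\tau\mid y_\tau]-f(y_\tau)\big\|\ge c.$$

**Proof.** In Appendix A. $\square$

The function $\mathbb E[\hat u_\tau\mid y_\tau]$ is the limit of any consistent nonparametric regression. Thus, with unrestricted policies, Algorithm 1 misses some teacher whichever estimator is used.

The intuition is that each input coordinate has $p$ normal equations to correct and only $T$ targets with which to correct them. The difficulty is that these equations need to hold only in expectation, and with bounded noise many nonzero statistics have mean zero under every shift of the trajectory.

The obstruction comes from treating demonstrations separately. If (4) is applied jointly to groups of $\lceil p/T\rceil$ demonstrations, the same proof gives consistency.

### 4.3 Extension to other systems

Sufficiency of $T\ge p$ extends to systems $(A,B,C)$ in which $B$ and $C$ have full column rank. Take $\bar u_t=B^+(C^+y_{t+1}-AC^+y_t)$ and replace $A$ by $B^+AC^+$ in (3) and (4).

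## 5 Input Estimators for Unrestricted Policies

We now quantify the remaining error in the Gaussian case. Fix $L\ge\|A\|$ and $M>0$. We consider teachers that keep the nominal next state bounded, meaning $\|Ay+f(t,y)\|\le M$. The smallest worst-case cloning bias on $\mathbb B$ is

$$\beta(T,w)=\inf_\Psi\sup_f\ \mathbb E\Big[\big\|\mathbb E[\hat u_\tau-u_\tau\mid y_\tau]\big\|\,\mathbb 1\{y_\tau\in\mathbb B\}\Big].$$

The infimum is over estimators with window $w$ and $\sup_f\mathbb E\|\hat u_\tau-u_\tau\|^2\le V$.

**Proposition 3.** *There is $V_0$ such that, for each $V\ge V_0$, there are constants $c,C,w_0$ with*

$$\exp\big(-Cw^{2/(n+2)}\log w\big)\le\beta(T,w)\le\exp\big(-cw^{2/(n+2)}\log w\big)\qquad\text{for all }T\ge w\ge w_0.$$

*The constants depend only on $(A,Q,R,L,M,V)$.*

**Proof.** In Appendix B. $\square$

The case $w=T$ gives the optimal bias with no window restriction. For a fixed window, neither longer nor more numerous demonstrations remove the bias.

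The optimal estimator does not try to make individual targets accurate. It uses one part of the demonstration to estimate the bias that this part contributes at each output $y$. It then subtracts that amount from the targets at a distant part of the demonstration.

## 6 Conclusion

We determined when input estimation followed by behaviour cloning is consistent, and how much bias remains for unrestricted policies under Gaussian noise. The answer is governed by the length of the demonstration that the estimator reads.

Our lower bounds use the freedom in Assumption 1. The hard teachers in Proposition 1 are Lipschitz perturbations of affine maps, and those in Proposition 3 depend on time. We leave open the corresponding questions for narrower classes of teachers.

## Appendix A: Proofs of Proposition 1 and Corollary 2

Under any teacher, $Y$ is bounded and has a bounded density. Define

$$F(Y)=\sum_{t=1}^T\big[(\hat u_t-\bar u_t)\phi(y_t)^\top-A\,\mathcal K\phi(y_t)\big].$$

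By (3), $\sum_t(\hat u_t-u_t)\phi(y_t)^\top=F(Y)+Z$, where $Z$ is bounded and has mean zero. Hence

$$\hat\Pi_N-\Pi_N^*=\Big(\frac1N\sum_i\big(F(Y^i)+Z^i\big)\Big)\Big(\frac1N\sum_{i,t}\phi(y^i_t)\phi(y_t^i)^\top\Big)^{-1}.\tag{6}$$

The inverted matrix converges almost surely to a positive definite limit.

### A.1 Sufficiency

Estimator (4) has $F=0$ whenever the rows of $\sum_t\mathcal K\phi(y_t)$ lie in the span of the $\phi(y_t)$. If $T\ge p$, this span is almost surely $\mathbb R^p$. In the exceptional case, $\mathcal K\varphi=R\varphi'$ on quadratics, and

$$\varphi'(y_1)+\varphi'(y_2)=2\,\frac{\varphi(y_2)-\varphi(y_1)}{y_2-y_1}.$$

So $F=0$ almost surely in both cases. The law of large numbers and the central limit theorem, applied to (6), give the claims.

### A.2 Necessity

Suppose (5) fails. Fix a nonzero row of $A$, and let $F$ now denote the corresponding row of the matrix above. As a vector,

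$$F(Y)=\sum_t\big[\xi_t(Y)\phi(y_t)-\mathcal D\phi(y_t)\big].$$

The scalars $\xi_t$ depend on the estimator. The operator $\mathcal D$ is a directional derivative $\partial_v$ plus derivatives of higher order, and $v\ne0$ because $R\succ0$.

**Lemma 4.** *There is a polynomial map $q(Y)\in\mathbb R^p$ with $q(Y)^\top\phi(y_t)=0$ for all $t\le T$, such that the polynomial $P(Y)=q(Y)^\top\sum_t\mathcal D\phi(y_t)$ is nonzero.*

**Proof.** It suffices to find points $y_{1:T}$ with independent feature vectors, and a polynomial $\varphi=\vartheta^\top\phi$ that vanishes at them and has $\sum_t\mathcal D\varphi(y_t)\ne0$. Indeed, let $\Phi$ have rows $\phi(y_t)^\top$ and set

$$q=\det(\Phi\Phi^\top)\vartheta-\Phi^\top\mathrm{adj}(\Phi\Phi^\top)\Phi\vartheta.$$

Then $\Phi q=0$ identically, and at the chosen points $q$ is a nonzero multiple of $\vartheta$.

If $(n,k,T)=(1,2,2)$, take $y_1\ne y_2$ and $\varphi=(y-y_1)(y-y_2)$. The sum is $2A\,\mathbb E\nu^3\ne0$.

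In the other cases, dilating the points and $\varphi$ by a large factor makes the first-order part of $\mathcal D$ dominate. So we only need $\sum_t\partial_v\varphi(y_t)\ne0$. After a linear change of coordinates, $\partial_v=\partial_1$.

Take distinct reals $z_0,\dots,z_k$. To each multi-index $\alpha$ with $|\alpha|\le k$, associate the node $(z_{\alpha[1]},\alpha[2],\dots,\alpha[n])$. These $p$ nodes have independent feature vectors, because the polynomial

$$\prod_{j<\alpha[1]}(y[1]-z_j)\prod_{i\ge2}\prod_{j<\alpha[i]}(y[i]-j)$$

is nonzero at node $\alpha'$ exactly when $\alpha'\ge\alpha$ coordinatewise.

The polynomial $\varphi=\prod_{j<k}(y[1]-z_j)$ vanishes at $p-1\ge T$ nodes. Select $T$ of them, taking those with $\alpha[1]=0$ first. If $N_j$ selected nodes have $\alpha[1]=j$, then

$$\sum_t\partial_1\varphi(y_t)=\sum_{j<k}N_j\prod_{l<k,\ l\ne j}(z_j-z_l).$$

- For $k=1$, this equals $T$.
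- For $k=2$, it equals $(N_0-N_1)(z_0-z_1)$. Here $N_0=\min\{T,\binom{n+1}2\}$ and $N_1\le n$, so $N_0>N_1$ unless $(n,T)=(1,2)$.
- For $k\ge3$, it is a polynomial in $z$ with value $N_0>0$ at $(1,0,\dots,0)$. It is therefore nonzero for some distinct $z_j$. $\square$

The lemma gives $q^\top F=-P$ for every estimator. Let $D$ be the degree of $q$.

**The teachers.** For $\gamma\in(0,L/2)$ and $\Lambda>0$, consider the inputs $u_t=\gamma y_t+\Lambda\mathbf 1+a_t$, $0\le t\le T$. They give $Y=m+W$, where

$$m_0=0,\qquad m_{t+1}=(A+\gamma I)m_t+\Lambda\mathbf 1+a_t.$$

The noise $W$ does not depend on $\Lambda$ or $a$. It has a bounded density, and $\|W\|\le b$ for some $b$.

For $a=0$ the means are $m_t^\circ=\Lambda\sum_{j<t}(A+\gamma I)^j\mathbf 1$. These are polynomials in $\gamma$ of different degrees, so we can fix $\gamma$ to make them distinct. Let $\mathcal U$ be the ball of radius $r=1+(D+2)b$ around $m^\circ$. Every $m\in\mathcal U$ is produced by offsets $a_t$ that are bounded independently of $\Lambda$.

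Choose a compactly supported $\chi$ that equals one on the ball of radius $r+b$ and is so flat that every $a_t\chi$ is $L/2$-Lipschitz. Then fix $\Lambda$ so large that the functions $\chi(\cdot-m_t^\circ)$ have disjoint supports. The time-invariant teacher

$$f_m(y)=\gamma y+\Lambda\mathbf 1+\sum_{t=0}^Ta_t\,\chi(y-m_t^\circ)$$

is $L$-Lipschitz. By induction on $t$, it generates $Y=m+W$.

**Integrability.** If $\mathbb E\|F(m+W)\|=\infty$ for some $m\in\mathcal U$, the converse of the strong law makes (6) almost surely unbounded, and we are done. Otherwise, put $h(m)=\mathbb EF(m+W)$ and $\mathcal U_j=\{m\in\mathcal U:\mathbb E\|F(m+W)\|\le j\}$. By Tonelli's theorem,

$$\int\|F(z)\|\,\mathbb P(z-W\in\mathcal U_j)\,dz<\infty.$$

The sets $\mathcal U_j$ increase to $\mathcal U$, and $W$ has a bounded density. So for large $j$, the probability is at least $1/2$ on the whole ball $\|z-m^\circ\|\le r-b$. Hence $F$ is integrable on that ball, which justifies the conditioning below.

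**Independent copies of the noise.** The next step is a local, quantitative form of the classical fact that polynomial multiples of mean-periodic functions are mean-periodic (see Schwartz [1947] for that theory). Let $W_0,\dots,W_D$ be independent copies of $W$, with sum $S$, and let $\|m-m^\circ\|\le1$.

Each monomial of $q(m+S)$ has degree at most $D$, so it omits at least one of the $D+1$ copies. Thus $q(m+S)=\sum_jq_j$, where $q_j$ is bounded and does not involve $W_j$. Integrating over $W_j$ first in the $j$-th term gives

$$-\mathbb EP(m+S)=\sum_j\mathbb E\big[q_j^\top F(m+S)\big]=\sum_j\mathbb E\big[q_j^\top h(m+S-W_j)\big].$$

Therefore $|\mathbb EP(m+S)|\le C\sup_{\mathcal U}\|h\|$. The polynomial $m\mapsto\mathbb EP(m+S)$ has the same leading terms as $P$, so it does not vanish identically on a ball. We conclude that

$$\sup_{m\in\mathcal U}\|h(m)\|\ge c,\tag{7}$$

with $c$ independent of the estimator. The outputs of the teachers $f_m$ are uniformly bounded, so (6) and (7) prove Proposition 1.

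For Corollary 2, take $k=\max\{3,T\}$, so that (5) fails. By (3), $h(m)$ is a row of

$$T\,\mathbb E\big[(\mathbb E[\hat u_\tau\mid y_\tau]-f_m(y_\tau))\,\phi(y_\tau)^\top\big].$$

The features are uniformly bounded, so (7) gives the claim. $\square$

## Appendix B: Proof of Proposition 3

Throughout, $w$ is sufficiently large.

### B.1 Lower bound

Fix an admissible estimator, and let $\beta$ be its worst-case bias. We use the teachers $f(t,y)=-Ay+m_{t+1}$ with $\|m_t\|\le\min\{M,L/2\}$. They generate $y_t=m_t+e_t$. The Gaussian sequence $(e_t)$ is 1-dependent, and is identically distributed for $t\ge2$. Write $\mathbb E_m$ for the corresponding expectation.

Choose $j$ such that row $j$ of $AR$, denoted $v^\top$, is nonzero. Put $\xi_t=(\hat u_t-\bar u_t)[j]$, so that $\mathbb E_0\xi_\tau^2\le C$. Fix a nonzero smooth $\chi:\mathbb R^n\to[0,1]$ supported in $\mathbb B$.

Let $\omega=C_1w^{1/(n+2)}$, with $C_1$ chosen below, and let $\theta$ range over the ball with centre $\omega v/\|v\|$ and radius $\omega/2$. Set

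$$\varphi_\theta(y)=\chi(y)e^{\mathrm i\theta^\top y},\qquad F_t=\xi_t\varphi_\theta(y_t)-\partial_v\varphi_\theta(y_t).$$

By (3), $|\mathbb E_mF_\tau|\le\beta$. With $\mathcal N_t=\{2\le s\le T:|s-t|\le w+1\}$, define

$$G_\theta(\lambda)=\frac1T\sum_t\sum_{s\in\mathcal N_t}\mathbb E_0\Big[F_t\big(e^{\lambda^\top y_s}-\mathbb E_0e^{\lambda^\top y_s}\big)\Big].$$

This function is entire on $\mathbb C^n$, and Cauchy–Schwarz gives $|G_\theta(\lambda)|\le Cw\omega e^{C\|\lambda\|^2}$.

**Small real arguments.** Tilting the law of $Y$ by $e^{\lambda^\top y_s}$ shifts its mean by $\mathrm{Cov}(Y,y_s)\lambda$. This shift is supported on the times $s-1,s,s+1$. It is an allowed $m$ when $\|\lambda\|\le\lambda_0$, for a small constant $\lambda_0$.

Apply these shifts simultaneously at all $s\in\{2,\dots,T\}$ in one residue class modulo $2w+3$. The window of each $F_t$ meets at most one shift. Hence $\mathbb E_mF_\tau-\mathbb E_0F_\tau$ equals the contribution of that class to $G_\theta(\lambda)/\mathbb E_0e^{\lambda^\top y_2}$. Summing over the classes gives

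$$|G_\theta(\lambda)|\le Cw\beta\qquad\text{for real }\|\lambda\|\le\lambda_0.$$

**Extrapolation.** Interpolate $z\mapsto G_\theta(z\theta/\|\theta\|)$ at $r$ equally spaced points of $[-\lambda_0,\lambda_0]$. For $|z|\le2\omega$, Lagrange's formula bounds the interpolant by $Cw\beta(C\omega)^r$. If $\sqrt r\ge4\omega$, Hermite's contour formula on the circle of radius $\sqrt r$ bounds the remainder by $Cw\omega(C\omega/\sqrt r)^r$. Taking $r$ to be a large constant multiple of $\omega^2$ gives

$$|G_\theta(-\mathrm i\theta)|\le1+\beta e^{C\omega^2\log\omega}.\tag{8}$$

**Imaginary arguments.** We now average $G_\theta(-\mathrm i\theta)$ over $\theta$, treating the two terms of $F_t$ separately.

Consider the derivative term first. Before centring, each pair $s=t$ contributes

$$-\mathbb E_0\big[\partial_v\chi(y_t)+\mathrm i\,\theta^\top v\,\chi(y_t)\big],$$

whose imaginary part is at most $-c\omega$. The centring terms and the pairs $s\ne t$ contribute $O(\omega e^{-c\omega^2})$ each, as we see by integrating over $\epsilon_{s-1}$. So the derivative term has total modulus at least $c\omega$.

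For the term containing $\xi_t$, let $\psi(z)$ be the average of $e^{\mathrm i\theta^\top z}$, and let $\bar\psi(y)=\mathbb E_0\psi(y-y_2)$. Then $|\psi|\le1$, and $\int|\psi|^2=C\omega^{-n}$ by Plancherel's theorem. The term equals

$$\frac1T\sum_t\mathbb E_0\Big[\xi_t\chi(y_t)\sum_{s\in\mathcal N_t}\big(\psi(y_t-y_s)-\bar\psi(y_t)\big)\Big].$$

Given $y_t$, the summands with $|s-t|\ge2$ are centred and 1-dependent, with variances at most $C\omega^{-n}$. At most three summands remain. By Cauchy–Schwarz, the modulus of this term is at most

$$C\big(1+\sqrt{w\omega^{-n}}\big)=C\big(1+C_1^{-(n+2)/2}\omega\big).$$

For large $C_1$ the derivative term dominates, so $|G_\theta(-\mathrm i\theta)|\ge2$ for some $\theta$. Then (8) gives $\beta\ge e^{-C\omega^2\log\omega}$. $\square$

### B.2 Upper bound

Let $K=\lceil w^{2/(n+2)}\rceil$ and $d=\lceil\log^2w\rceil$. Call a quantity *negligible* if its norm is at most $e^{-cK\log w}$, uniformly over teachers, over $y\in\mathbb B$, and over any conditioning. Both $e^{-cw}$ and $C^K/K!$ are negligible, and remain so after multiplication by powers of $w$.

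Write $y_t=g_t+e_t$, where $g_t=Ay_{t-1}+u_{t-1}$ has norm at most $M$. The pair $(x_t,y_t)$ is a Markov chain for the filtration $\mathcal G_t=\sigma(\epsilon_{0:t-1},\nu_{1:t})$, and $x_t=g_t-A\nu_{t-1}+\epsilon_{t-1}$. Restricting to $\|\nu_{t-1}\|\le1$ shows that its two-step transition densities are uniformly bounded below on bounded sets. This has two consequences.

- **(a)** Given $\mathcal G_{t-2}$, the density of $y_t$ is at least some $c_0>0$ on $2\mathbb B$.
- **(b)** By Doeblin's coupling, any bounded function $Z$ of $(x_t,y_t)$ satisfies $|\mathbb E[Z\mid\mathcal G_s]-\mathbb EZ|\le Ce^{-c(t-s)}\|Z\|_\infty$ for $s\le t$.

Let $\mathcal F_t$ be generated by $\mathcal G_{(t-d)_+}$ and $y_{1:t-1}$. These $\sigma$-fields increase with $t$. Let $\rho_t$ be the density of $y_t$ given $\mathcal F_t$, and $\bar\rho_t$ its unconditional density.

**Lemma 5.** *The functions $\rho_t$ and $\nabla\rho_t$ are bounded by $C$. There are a statistic $H_t(y)$, computed from the last $d$ outputs up to time $t$, and a variable $\eta_t$ such that*

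$$\mathbb E[H_t(y)\mid\mathcal F_t]=(1+\eta_t)\rho_t(y),\qquad\mathbb E[\nabla H_t(y)\mid\mathcal F_t]=(1+\eta_t)\nabla\rho_t(y).$$

*If $s=0$ or $s<t-d$, then $\mathbb E[\eta_t^2\mid\mathcal G_s]$ is negligible, and*

$$\mathbb E[H_t(y)^2\mid\mathcal G_s]\le CK^{n/2},\qquad\mathbb E[\|\nabla H_t(y)\|^2\mid\mathcal G_s]\le CK^{n/2+1}.$$

**Proof.** Put $a=(t-d)_+$, and move the term $-A\nu_a$ from $e_{a+1}$ to $g_{a+1}$. Then $e_{a+1:t}$ is Gaussian and independent of $\mathcal G_a$, and $\mathcal F_t$ is generated by $\mathcal G_a$ and $e_{a+1:t-1}$.

The covariance of $e_{a+1:t-1}$ is block tridiagonal, with spectrum in $[c,C]$. By the Neumann series, the blocks of its inverse decay geometrically away from the diagonal (cf. Demko et al. [1984]). Hence $\mathbb E[e_t\mid\mathcal F_t]=\sum_{a<j<t}B_{tj}e_j$, for known matrices with $\|B_{tj}\|\le Ce^{-c(t-j)}$.

It follows that $\rho_t$ is the density of $N(\mu_t+\Delta_t,\Sigma_t)$, where $\Sigma_t$ is known, $Q\preceq\Sigma_t\preceq CI$, and

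$$\mu_t=\sum_jB_{tj}y_j,\qquad\Delta_t=g_t-\sum_jB_{tj}g_j,\qquad\|\Delta_t\|\le C(1+\delta),\qquad\delta=e^{-cd}\|\nu_a\|.$$

For $s$ as in the statement, $\delta$ is independent of $\mathcal G_s$. Moreover, $\mathbb Ee^{CK\delta^2}\le2$ for any fixed $C$ and large $w$.

We use a Gaussian-based kernel [Wand and Schucany, 1990] with a parametric start [Hjort and Glad, 1995]. Let $\gamma$ be the $N(0,\sigma^2)$ density, with $\sigma$ a small constant, and let $h_j$ be its orthonormal Hermite polynomials. Let $q_t$ be the density of $N(\mu_t,\Sigma_t)$. Define

$$\kappa(v)=\prod_{i=1}^n\gamma(v[i])\sum_{j\le2K}h_j(0)h_j(v[i]),\qquad H_t(y)=\kappa(y_t-y)\,\frac{q_t(y)}{q_t(y_t)}.$$

The logarithm of $\rho_t/q_t$ is affine, with gradient $\lambda=\Sigma_t^{-1}\Delta_t$. So the mean identities hold with

$$1+\eta_t=\int\kappa(v)e^{\lambda^\top v}dv=\prod_ie^{z_i}\sum_{j\le K}\frac{(-z_i)^j}{j!},\qquad z_i=\frac{\sigma^2\lambda[i]^2}2.$$

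Each factor differs from one by at most $e^{z_i}z_i^{K+1}/(K+1)!$. Hence $|\eta_t|\le(C^K/K!)\,e^{CK\delta^2}$, which proves the claim about $\eta_t$.

For the second moments, recall that $h_{2j}(0)^2=4^{-j}\binom{2j}j$, that $h_{2j+1}(0)=0$, and that $(\gamma h_j)'=-\sigma^{-1}\sqrt{j+1}\,\gamma h_{j+1}$. Orthonormality gives

$$\int\kappa^2e^{\|v\|^2/2\sigma^2}dv\le CK^{n/2},\qquad\int\|\nabla\kappa\|^2e^{\|v\|^2/2\sigma^2}dv\le CK^{n/2+1}.$$

Put $v=y_t-y$. Then $\log(q_t(y)/q_t(y_t))\le v^\top\Sigma_t^{-1}(y_t-\mu_t)$. Completing the square in $y_t-\mu_t-\Delta_t$ gives

$$\big(1+\|y-\mu_t\|^2\big)\frac{q_t(y)^2}{q_t(y_t)^2}\,\rho_t(y_t)\le Ce^{C'(\|v\|^2+\|\Delta_t\|^2)},$$

with $C'$ independent of $\sigma$. Take $1/(2\sigma^2)=C'$. Integrating over $y_t$ and then over $\delta$ proves both bounds. $\square$

The next lemma provides weights that spread a correction over the targets of an interval.

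**Lemma 6.** *Let $J$ be an interval of at least $w/20$ steps that begins at time $b+1$. There are weights $\alpha_t(y)$, $t\in J$, computed from the outputs in $J$ before time $t$, with the following properties for $y\in\mathbb B$:*

$$\mathbb E[\alpha_t(y)^2\mid\mathcal G_b]\le\frac C{w^2},\qquad\mathbb E\Big[\sum_{t\in J}\alpha_t(y)\rho_t(y)\,\Big|\,\mathcal G_b\Big]-1\ \text{ is negligible}.$$

**Proof.** Fix $y$, and let $\ell_0=\lceil C_2K^{n/2}\rceil$ for a large constant $C_2$.

*One block.* Consider times $s+1,\dots,s+\ell$, with $\ell\ge\ell_0$ and $s\ge d$. We use inverse sampling [Haldane, 1945]. Put

$$h=\ell^{-1/(2n)},\qquad Z_t=\sqrt\ell\;\mathbb 1\{y_t-y\in[0,h]^n\},\qquad r=\lceil c_0\sqrt\ell/4\rceil.$$

Call $t$ a visit if $Z_t\ne0$. Let $\iota_t$ indicate that the block has fewer than $r$ visits before time $t$. Define

$$X=1-\frac{\sum_t\iota_tH_t(y)}{r\sqrt\ell}=\Big(1-\frac{\sum_t\iota_tZ_t}{r\sqrt\ell}\Big)+\frac{\sum_t\iota_t(Z_t-H_t(y))}{r\sqrt\ell}.$$

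Condition on $\mathcal G_{s-d}$. The first term lies in $[0,1]$ and vanishes if there are at least $r$ visits. By (a), the number of visits dominates a binomial variable with parameters $\lfloor\ell/2\rfloor$ and $c_0/\sqrt\ell$. So the first term is nonzero with probability at most $e^{-c\sqrt\ell}$.

Split the second term into its predictable and martingale parts for $(\mathcal F_t)$. Since $|\mathbb E[Z_t-H_t(y)\mid\mathcal F_t]|\le C(h+|\eta_t|)$, the predictable part has $L^2$ norm at most $w^{-c}$. By Lemma 5, the martingale part has second moment at most $C(\sqrt\ell+K^{n/2})/\ell$. For large $C_2$ we obtain

$$|\mathbb E[X\mid\mathcal G_{s-d}]|\le w^{-c},\qquad\mathbb E[X^2\mid\mathcal G_{s-d}]\le\tfrac14.\tag{9}$$

*Many blocks.* Place $j^*=\lfloor w/(80\ell_0)\rfloor\ge cK$ consecutive blocks in $J$, each preceded by $2d$ idle steps. Give block $j$ the length $\ell_j=\max\{\ell_0,\lfloor2^{-j}w/40\rfloor\}$. Since $2d\le\ell_0$, they occupy at most $w/20$ steps. Write $s_j,r_j,X_j$ for the quantities of block $j$, and set

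$$\alpha_t(y)=X_1\cdots X_{j-1}\,\frac{\iota_t}{r_j\sqrt{\ell_j}}\qquad\text{for }t\text{ in block }j.$$

Set $\alpha_t=0$ elsewhere. By (9), $\mathbb E[\alpha_t^2\mid\mathcal G_b]\le C4^{-j}\ell_j^{-2}\le C/w^2$.

The sum $\sum_t\alpha_tH_t$ telescopes to $1-X_1\cdots X_{j^*}$. By Lemma 5 and Cauchy–Schwarz, replacing $H_t$ by $\rho_t$ changes its conditional mean negligibly. It remains to bound the conditional mean of the product.

Let $m_j$ be the sup norm of $\mathbb E[X_j\cdots X_{j^*}\mid\mathcal G_{s_j-d}]$. By the Markov property, this conditional mean is a function of the chain at time $s_j-d$. Block $j-1$ ends $d$ steps earlier. By (b), conditioning at that earlier time gives a constant of modulus at most $m_j$, plus an error of at most $Ce^{-cd}m_j$. Now (9) yields

$$m_{j-1}\le\big(w^{-c}+Ce^{-cd}\big)m_j.$$

Since $m_{j^*}\le w^{-c}$, it follows that $m_1\le w^{-cj^*}$, which is negligible. $\square$

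**The estimator.** Cut $\{1,\dots,T\}$ into segments of between $\lfloor w/4\rfloor$ and $w/2$ steps. In each segment, form two pairs $(I,J)$: the first half with the last quarter, and the second half with the first quarter. The sets $I$ partition the time steps, and the sets $J$ are disjoint. For each pair, put

$$S(y)=\sum_{s\in I}\nabla H_s(y),\qquad\zeta_t=\alpha_t(y_t)S(y_t)\,\mathbb 1\{y_t\in\mathbb B\}\quad(t\in J).$$

Set $\zeta_t=0$ at all other times. The estimator is

$$\hat u_t=\bar u_t-AR\,\zeta_t.$$

Its window is at most $w/2+d\le w$.

Let $\bar S=\sum_{s\in I}\nabla\bar\rho_s$. Suppose that $t=0$, or that $t$ precedes $I$ by at least $w/20$ steps. Then

$$\mathbb E[S(y)\mid\mathcal G_t]-\bar S(y)\ \text{ is negligible},\qquad\mathbb E[\|S(y)\|^2\mid\mathcal G_t]\le C\big(w^2+wK^{n/2+1}\big)\le Cw^2.\tag{10}$$

For the first claim, note that $\mathbb E[\nabla\rho_s(y)\mid\mathcal G_t]=\mathbb E[\nabla p_\nu(y-x_s)\mid\mathcal G_t]$, where $p_\nu$ is the density of $\nu_s$, and apply (b) and Lemma 5. The second claim follows from Lemma 5 by splitting $S$ into its predictable and martingale parts.

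Let $\varphi$ be measurable, bounded by one, and zero outside $\mathbb B$. We claim that

$$\sum_{t\in J}\mathbb E[\zeta_t\varphi(y_t)]-\int\varphi\bar S\ \text{ is negligible},\qquad\mathbb E\|\zeta_t\|^2\le C.\tag{11}$$

- If $I$ precedes $J$, then $S(\cdot)$ is known before $J$ begins. The sum equals $\int\varphi(y)\,\mathbb E[S(y)\sum_t\alpha_t(y)\rho_t(y)]\,dy$. Apply Lemma 6, and then (10) with $t=0$.
- If $I$ follows $J$, condition each term on $\mathcal G_t$. By (10), we may replace $S(y_t)$ by $\bar S(y_t)$ at negligible cost. Then apply Lemma 6.

In both cases, the same conditioning gives $\mathbb E\|\zeta_t\|^2\le Cw^2\cdot w^{-2}$. This proves (11). In particular, the mean squared error of $\hat u_t$ is at most a constant $V_0$.

Finally, Tweedie's formula gives $\mathbb E[(\bar u_t-u_t)\varphi(y_t)]=AR\int\varphi\nabla\bar\rho_t$. Hence

$$\mathbb E[(\hat u_\tau-u_\tau)\varphi(y_\tau)]=\frac{AR}T\sum_{(I,J)}\Big(\int\varphi\bar S-\sum_{t\in J}\mathbb E[\zeta_t\varphi(y_t)]\Big).$$

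This is negligible by (11). Taking the supremum over $\varphi$ in each coordinate gives $\beta(T,w)\le e^{-cK\log w}$. $\square$
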